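\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Power-law interspike histograms near the canard\\ of a noisy map-based neuron model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations of the Shilnikov--Rulkov map with Gaussian noise give interspike histograms with several humps. We find how slowly these humps can decay as the slow parameter $\mu$ tends to zero. We assume $|\alpha-1|\le\sqrt\mu$, a noise level $e^{-o(1/\mu)}\le s\le\mu^\gamma$ with $\gamma>1$, a control parameter within $O(s\mu^{-1/4})$ of its canard value, and a start in an explicit set of post-spike states. The limit weights of the humps are then first-passage probabilities of a Gaussian autoregression. All the limit laws decay exponentially except one, the law $\frac12,\frac18,\frac1{16},\frac5{128},\dots$, which decays as $k^{-3/2}$. At the canard value we compute the cut-off of this power law, and prove that for $s=\mu^\gamma$ the coefficient of variation of the interspike interval is at least $\mu^{-1/8+o(1)}$.
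\end{abstract}

\section{Introduction}

A neuron that oscillates below its threshold is most easily excited near the crest of an oscillation. Under weak noise its interspike intervals (ISIs) therefore gather in humps that are one period apart. The weights of the humps show how much the neuron remembers from one oscillation to the next. Independent attempts to fire give a geometric sequence of weights, and exponential envelopes are commonly reported for model neurons, see for example~\cite{LKT}.

A two-dimensional map with subthreshold oscillations was introduced by Shilnikov and Rulkov~\cite{SR} as a variant of the model of~\cite{R}. They showed that its Andronov--Hopf bifurcation is supercritical, and found multi-hump histograms in simulations with noise. The weights of the humps were not determined. Canards of noiseless maps of this kind were studied further in~\cite{MS}.

The closest analytical results concern differential equations. Muratov and Vanden-Eijnden~\cite{MV} identified regimes of rare, clustered and repeated spikes near a singular Hopf bifurcation, by following the first integral of the limiting system~\cite{BE} under noise. Berglund and Landon~\cite{BL} proved for the FitzHugh--Nagumo equations that, at fixed parameters, the number of small oscillations between spikes has an asymptotically geometric tail. They bounded its rate when spikes are rare. For the intermediate regime, where a spike and a small oscillation are comparably likely, they gave an approximation based on one Gaussian passage along the separatrix. Hitczenko and Medvedev~\cite{HM} obtained asymptotically geometric laws for bursting from randomly perturbed linear return maps. To our knowledge, the full law in the intermediate regime has not been derived rigorously, either for these equations or for the map.

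In this paper we derive that law for the map and use it to find how far the multi-hump structure can be pushed. The results are asymptotic as $\mu\to0$. They require $\alpha$ close to $1$, noise below $\mu^\gamma$ with $\gamma>1$ but not exponentially small in $1/\mu$, a control parameter near the canard value, and a suitable post-spike initial state; see (\ref{A}) and (\ref{adm}). We first reduce one oscillation to one step of a linear random recursion and obtain all the limit histograms (Theorem~\ref{T1}). The slowest of them is the Sparre Andersen law. We then follow the orbit through a diverging number of oscillations and find where this power law ends (Theorem~\ref{T2}). This gives a diverging lower bound for the irregularity of firing. The exponent $3/2$ is familiar from the random-walk neuron of Gerstein and Mandelbrot~\cite{GM}, where the voltage itself diffuses. Here the walk makes one step per oscillation, and it is derived from the map.

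\section{Map-based model with weak noise}

The noisy model of~\cite{SR}, with the constant input absorbed into $y$, is
\begin{subequations}\label{map}
\begin{align}
x_{n+1}&=f_\alpha(x_n,y_n)+s\xi_n,\\
y_{n+1}&=y_n-\mu(x_n+1-\sigma).
\end{align}
\end{subequations}
The $\xi_n$ are independent standard normal variables, and $f_\alpha$ is given by the first applicable line of
\begin{equation}\label{f}
f_\alpha(x,y)=\begin{cases}
-\alpha^2/4-\alpha+y,& x<-1-\alpha/2,\\
\alpha x+(x+1)^2+y,& -1-\alpha/2\le x\le0,\\
y+1,&0<x<y+1,\\
-1,&x\ge y+1.
\end{cases}
\end{equation}
The fast subsystem has its fold at $x_f=-(1+\alpha)/2$, $y_f=x_f^2-1$. The fixed point loses stability at $\sigma_{AH}=(1-\alpha-\mu)/2$. We call $\sigma_c=\sigma_{AH}+\mu/4$ the \emph{canard value}, for a reason given in Section~\ref{fast}. The histogram will depend on two combinations of the parameters,
\begin{equation}\label{mk}
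m=2\pi^{1/4}\,\frac{\mu^{1/4}(\sigma_c-\sigma)}{s},\qquad
\kappa=\frac{2\sqrt2}{3}\,\sqrt\mu\,\Bigl(\log\frac\mu s\Bigr)^{3/2}.
\end{equation}

Throughout, $(\mu,\alpha,\sigma,s)$ runs through a sequence such that, for a fixed $\gamma>1$,
\begin{equation}\label{A}
\mu\to0,\quad |\alpha-1|\le\sqrt\mu,\quad 0<s\le\mu^\gamma,\quad
\mu\log(1/s)\to0,\quad m=O(1).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. Estimates are claimed for small $\mu$. Put
\[
\nu=s\mu^{-3/4},\qquad L=\log(1/\nu),\qquad T=\sqrt{8L/\mu}.
\]

A \emph{reset} is a state produced by the last line of (\ref{f}); it ends a spike. We write its ordinate as $y=y_f-\mu r$. The orbit always starts from an \emph{admissible reset}, which means a state with
\begin{equation}\label{adm}
|x+1|\le\mu,\qquad L+\tfrac12\log(L/\mu)\le 2r\le 6L.
\end{equation}
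Theorem~\ref{T1} shows that spikes typically return the orbit to this set. Let $\tau$ be the number of steps to the next reset. Let $N$ be the number of upward crossings of the level $x=x_f$ in this time, so that the interval contains $N-1$ subthreshold oscillations. If there is no further reset, put $N=\tau=\infty$.

\subsection{Invariant parabola and fast jumps}\label{fast}

Let us introduce $h=\sqrt\mu$, $\delta=(\sigma_c-\sigma)/h$, $\eta_n=\nu\sqrt h\,\xi_n$ and the coordinates
\[
X=\frac{x-x_f}{h},\qquad Y=\frac{y-y_f}{\mu},\qquad W=\tfrac12-X^2-Y.
\]
They are discrete counterparts of the coordinates in~\cite{BL}. A bar denotes the next iterate. On the parabolic segment $-1/2\le hX\le|x_f|$, the map reads
\begin{equation}\label{XY}
\bar X=\hat X+\eta,\qquad \hat X=X+h(\tfrac12-W),\qquad
\bar Y=Y-h(X+h/4+\delta).
\end{equation}
Substitution gives the exact relation
\begin{equation}\label{W}
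\bar W=(1+q)W+F,\qquad q=2hX+h^2(1-W),\qquad F=h\delta-2\hat X\eta-\eta^2.
\end{equation}
Thus at $\sigma=\sigma_c$ the noiseless map moves points along the parabola $W=0$ with constant step $h/2$. This is an exact canard. An invariant parabola plays a similar role for the Kahan discretization in~\cite{EKPS}, and a shift of the canard parameter under the Euler scheme is discussed in~\cite{EG}.

The weight $G=e^{2Y-1-hX}=e^{-2X^2-2W-hX}$ satisfies
\begin{equation}\label{G}
\log(\bar G/G)=-q-2h\delta-h\eta.
\end{equation}
So $H=GW$, a corrected form of the first integral of~\cite{BE}, obeys
\begin{equation}\label{H}
\log(\bar H/H)=\log(1+q+F/W)-q-2h\delta-h\eta
\end{equation}
as long as $W$ keeps its sign.

Put $\ell=\sqrt{L/2}$, $\eps=\ell^{-3}$ and $\omega=s/\mu$. Then $T=4\ell/h$, and (\ref{A}) gives
\[
\ell\to\infty,\quad h\ell\to0,\quad \nu=\omega\sqrt h,\quad
\omega\le\nu^{1-1/\gamma},\quad \log(1/\mu)\le4L,\quad \kappa\asymp h\ell^3 .
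\]
Any positive power of $\nu$ is eventually smaller than any power of $1/\ell$.

From now on we replace $\xi_n$ by $0$ whenever $|\xi_n|>L$. No argument below follows an orbit for more than $\nu^{-5}$ steps, so this changes the probabilities we compute by at most $2\nu^{-5}e^{-L^2/2}\le\nu^5$. The truncated variables are symmetric, have variance $1-o(1)$, and satisfy $\E e^{u\xi}\le e^{u^2/2}$. For every realization of the noise we now have
\begin{equation}\label{small}
|\delta|\le\nu^c,\qquad|\eta|\le h\nu^c,\qquad |F|\le h\nu^c(1+|\hat X|).
\end{equation}

Outside the strip $|W|\le\eps$ the orbit makes a fast jump. It either falls to the stable branch or fires.

\begin{lemma}\label{L1}
Let $c\ell\le b\le25\ell$. The following holds uniformly in the noise.

{\rm(a)} Suppose that initially $W>\eps$ and $X^2+W=b^2+O(1)$. Then the orbit first reaches $W\le\eps$ within $O(\log\ell/(h\ell))$ steps, at a point with $W\ge\eps/2$ and $X=-b+o(1)$. On the way $|X|,|\hat X|\le2b$, the level $X=0$ is not crossed upward, and
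\[
\sum q^2=O(h\ell\log\ell),\qquad \sum|F/W|=o(1).
\]

{\rm(b)} Suppose that initially $X=b$ and $-2\eps\le W<-\eps$. Then $X$ stays positive until a reset, which occurs within $O(\log\ell/(h\ell))$ steps and satisfies
\[
|x+1|\le\mu,\qquad 2r=2b^2+\log(1/\mu)+O(\log\ell),\qquad e^{-2r}\le C\mu\eps e^{-2b^2}.
\]
\end{lemma}

\begin{proof}
(a) As long as $W>\eps$ and $Y$ has moved by at most $\ell$, we have $X^2+W=b^2+O(\ell)$ and $q=O(h\ell)$. Moreover,
\[
\log(\bar W/W)=2hX+o(h\ell),\qquad \bar X-X=h(\tfrac12-W+o(1)).
\]
While $X>b/2$, the quantity $\log W$ grows by at least $hb/2$ per step. While $|X|\le b/2$, we have $W\ge b^2/2$, so $X$ falls by at least $hb^2/4$ per step. Once $X<-b/2$ it remains so, because it can increase only where $W<1$, that is, where $X=-b+O(1)$, and then by at most $h$. In this last stage $\log W$ falls by at least $hb/2$ per step.

Since $\eps<W\le2b^2$, the three stages take $O(\log\ell/(h\ell))$ steps. In that time $Y$ moves by $O(\log\ell)$, so the provisional bound on $Y$ is never reached. At the end $X^2=b^2+O(\log\ell)$ and $W=\eps(1+o(1))$. The bounds on the sums follow from the number of steps and (\ref{small}).

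(b) Put $V=-W$. On the parabolic segment, the conditions $V>\eps$, $X\ge b$, $Y<0$ imply
\[
V<X^2,\qquad 2hX\le q\le4hX,\qquad |F|\le\nu^cq,\qquad \bar V\ge(1+hX)V.
\]
Also $X$ increases and $Y$ decreases, so these conditions persist. After $O(\log\ell/(h\ell))$ steps $V$ first exceeds $b^2$. As in (a), $Y$ has then moved by $O(\log\ell)$, and $X^2=(2+o(1))b^2$.

From then on, as long as $V\ge X^2/4$, we have $hX^2/4\le\bar X-X\le2hX^2$. Since $hX\le2$, it follows that $\log(\bar X/X)\asymp hX$ and $1/X-1/\bar X\asymp h$. By the first relation, $Y$ has dropped by $O(\log X)$ in all when the abscissa is $X$. Hence $V\ge X^2-b^2-C\log X\ge X^2/4$ persists. By the second relation, the orbit leaves the parabolic segment within $O(1/(h\ell))$ further steps. At its last point on the segment, $X\asymp1/h$ and $V\asymp1/\mu$, so $|H|\asymp e^{2Y}/\mu$.

Up to that point $\sum q=O(\log(1/h))=O(L)$, whence $\sum|F/W|=o(1)$. Also
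\[
\sum q^2=O(h\ell\log\ell)+O\Bigl(h\sum(\bar X-X)\Bigr)=O(\log\ell).
\]
By (\ref{H}), the total change of $\log|H|$ lies between $-C\log\ell$ and $o(1)$. Initially $|H|\asymp\eps e^{-2b^2}$. This gives the two estimates on $r$, with $-Y$ in place of $r$.

The next state has $x>0$. If it lies on the third segment of (\ref{f}), then $\bar x-\bar y-1=s\xi+\mu(x+1-\sigma)>0$, because $sL=o(\mu)$. So the reset comes within three steps, each of which changes $Y$ by $O(1)$. At the reset $|x+1|\le sL\le\mu$.
\end{proof}

\subsection{Passage along the canard}

Next we consider the slow motion in the strip, where the noise decides between the two jumps. Contraction along the parabola is measured by
\[
\psi(X)=\exp\Bigl(\frac2h\int_X^0\log(1+2hu)\,du\Bigr).
\]
For $|X|=O(\ell)$,
\begin{equation}\label{psi}
\log\psi(X)=-2X^2+\tfrac43hX^3\bigl(1+O(h\ell)\bigr).
\end{equation}
In particular $\psi\le e^{-2X^2}$ for $X<0$, and $\psi\ge e^{-2X^2}$ for $X>0$.

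An \emph{entrance} is a state with $\eps/2\le W\le\eps$ and $X=-a$, where $0<a\le25\ell$. Its \emph{height} is
\[
Z=\psi(X)e^{-2W}W/\nu_1,\qquad \nu_1=\pi^{1/4}\nu/\sqrt2.
\]
The entrance is \emph{regular} if $Z\le(h\omega)^{-1/2}=\sqrt\omega/\nu$.

An admissible reset has $|X|\le1$ and $H\le Cre^{-2r}\le C\nu\sqrt{\mu L}$. By Lemma~\ref{L1}(a) it leads to an entrance with $a=\sqrt r+o(1)$. By (\ref{H}), $H$ grows on the way by a factor of at most $1+o(1)$. At an entrance $\nu_1Z\le H$. Hence the first height satisfies
\begin{equation}\label{Z0}
Z_0\le C\sqrt{\mu L}\to0.
\end{equation}

Start now from a regular entrance at time $0$. Let $n_1$ be the first time at which $|W|>\eps$ or $X\ge24\ell$, and let $b=X_{n_1}$. If $W_{n_1}>\eps$, let $n_2$ be the time of the next entrance. Otherwise put $n_2=n_1$. We call the orbit up to time $n_2$ a \emph{cycle}. The cycle \emph{fails} if $|W_{n_1}|\le\eps$.

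\begin{lemma}\label{L2}
There is a random variable $\Delta$, determined by the cycle, such that the following holds uniformly over regular entrances. The error terms in {\rm(i)} and {\rm(iv)} are also uniform in the noise.

{\rm(i)} We have $a,b\ge c\ell$. The cycle lasts $(2+o(1))(a+b)/h$ steps and crosses $X=0$ upward exactly once.

{\rm(ii)} The law of $\Delta-m$ tends to the standard normal law, $\E e^{u\Delta}$ is bounded for each fixed real $u$, and $|\E\Delta|\le C(|m|+\nu L^2)$.

{\rm(iii)} The cycle fails with probability at most $\nu^5$.

{\rm(iv)} Suppose it does not fail. Then $Z+\Delta\ne0$ and
\begin{equation}\label{b}
2b^2=L-\log|Z+\Delta|+o(L).
\end{equation}
If $Z+\Delta<0$, the orbit fires as in Lemma~\ref{L1}{\rm(b)}, and $e^{-2r}\le C\mu\nu|Z+\Delta|$ at the reset. If $Z+\Delta>0$, the cycle ends at an entrance with abscissa $-b+o(1)$ and height $\varrho\,(Z+\Delta)$, where
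\begin{equation}\label{rho}
\log\varrho=-\tfrac83hb^3+o(h\ell^3)+O(\ell\nu|m|).
\end{equation}
\end{lemma}

\begin{proof}
Put $R_0=\psi(X_0)e^{-2W_0}$ and $R_{n+1}=R_n/(1+q_n)$. By (\ref{W}),
\begin{equation}\label{RW}
R_nW_n=\nu_1Z+\sum_{j<n}R_{j+1}F_j .
\end{equation}
We define $\Delta=\nu_1^{-1}\sum_{j<n_2}R_{j+1}F_j$.

(i) Before time $n_1$, each step increases $X$ by $\frac h2(1+O(\eps))$. Hence $n_1=(2+o(1))(a+b)/h=O(\ell/h)$. Each such step changes $\log\psi(X)$ by $-\log(1+q)+O(h^2+\eps h\ell)$. The errors add up to $O(h\ell+\eps\ell^2)=o(1)$, so
\begin{equation}\label{Rpsi}
R_n=(1+o(1))\,\psi(X_n),\qquad n\le n_1.
\end{equation}
As $e^{-3X^2}\le\psi\le e^{-X^2}$, we obtain $h\sum_{j<n_1}R_{j+1}(1+|\hat X_j|)\le C$. Regularity, (\ref{small}) and (\ref{RW}) then give $R_n|W_n|\le C\nu^c$ for $n\le n_1$. Therefore $|W_n|\ge\eps/2$ forces $|X_n|\ge c\ell$.

This proves $a\ge c\ell$ and $|b|\ge c\ell$. The strip cannot be left where $X\le-c\ell$, because there $|\bar W|\le(1-ch\ell)\eps+|F|<\eps$. So $b\ge c\ell$. Since $|W_{n_1}|\le2\eps$, Lemma~\ref{L1} applies unless the cycle fails, and (i) follows.

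We also record that for $n_1\le n\le n_2$, the bound $\sum|F/W|=o(1)$ gives
\begin{equation}\label{fall}
R_nW_n=(1+o(1))R_{n_1}W_{n_1}.
\end{equation}
In particular $R_n\le C\nu^c/\eps$ during the fall.

(ii) By the last bound, the fall contributes $o(1)$ to the sums below. By (\ref{Rpsi}), the remaining terms form Riemann sums with step $\frac h2(1+o(1))$. Thus, uniformly in the noise,
\begin{align*}
h\sum_{j<n_2}R_{j+1}&\to2\int_{\mathbb R} e^{-2u^2}du=\sqrt{2\pi},\\
4h\sum_{j<n_2}R_{j+1}^2\hat X_j^2&\to8\int_{\mathbb R} u^2e^{-4u^2}du=\frac{\sqrt\pi}2 .
\end{align*}
Since $\sqrt{2\pi}\,\delta/\nu_1=m$, the three terms of $F$ give
\[
\Delta=m(1+o(1))+\sum_j w_j\xi_j+O(\nu L^2),\qquad
w_j=-\frac{2\nu\sqrt h}{\nu_1}R_{j+1}\hat X_j\mathbf 1_{\{j<n_2\}}.
\]
Each $w_j$ is known before $\xi_j$ is drawn. Moreover $|w_j|\le C\sqrt h$, and $\sum w_j^2\to1$ uniformly. So $\sum w_j\xi_j$ is a martingale sum whose conditional variances add up to $1+o(1)$ and which satisfies the conditional Lindeberg condition. Such a sum is asymptotically standard normal~\cite[Corollary~3.1]{HH}. This holds along every sequence of regular entrances, hence uniformly. The sum has mean zero and $\E\exp(u\sum w_j\xi_j)\le e^{u^2}$, which gives the other claims.

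(iii) Put $B=24\ell$, $t=hB=o(1)$ and $U=W/(4\nu\sqrt B)$. At a time $n<n_1$ with $X_n\ge B/2$, equation (\ref{W}) becomes
\[
\bar U=(1+q)U-d\,\xi+o(t),\qquad t\le q\le3t,\qquad
\frac t{16}\le d^2=\frac{h\hat X^2}{4B}\le\frac t3 .
\]
Let $\phi(U)=1/(1+U^2)$ and $p=1-\phi(U)$. Then $|\phi'|\le\phi$, $|\phi'''|\le C\phi$, and
\[
\frac{\phi''}{2\phi}=(4p-1)(1-p)\le5p-1.
\]
By Taylor's formula, the conditional mean of $\phi(\bar U)/\phi(U)$ is at most
\[
1-2qp+d^2(5p-1)+o(t)\le1-d^2+o(t)\le1-t/20 .
\]
A failing cycle makes at least $B/(2h)$ consecutive steps of this kind, and $\phi(U)\ge\nu^2$ in the strip. By Markov's inequality, failure has probability at most $\nu^{-2}e^{-B^2/40}=\nu^{26/5}$.

(iv) By (\ref{RW})--(\ref{fall}), $\nu_1(Z+\Delta)=(1+o(1))\psi(b)W_{n_1}$. So the sign of $Z+\Delta$ selects the jump, and $\nu|Z+\Delta|\asymp\eps\psi(b)$. With (\ref{psi}) and Lemma~\ref{L1}(b), this gives (\ref{b}) and the bound on the reset.

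If $Z+\Delta>0$, put $\Psi=\psi(X)e^{-2W}$. The new height is $\varrho(Z+\Delta)$ with $\varrho=\Psi_{n_2}/R_{n_2}$. By (\ref{G}),
\[
\log\varrho=\log\frac{\Psi_{n_2}}{G_{n_2}}-\log\frac{\Psi_0}{G_0}
+\sum_{j<n_2}\bigl(\log(1+q_j)-q_j-2h\delta-h\eta_j\bigr).
\]
We evaluate the terms up to $o(h\ell^3)$. By (\ref{psi}), the first two give $-\frac43hb^3+\frac43ha^3$. In the strip, $\log(1+q)-q=-2h^2X^2+O(h^3\ell^3)$, and these terms sum to
\[
-4h\int_{-a}^bu^2du=-\tfrac43h(a^3+b^3).
\]
During the fall they sum to $O(h\ell\log\ell)$, which is negligible, as is $h\sum|\eta_j|=O(h\ell\nu^c)$. Finally $2h\delta n_2=O(\ell\nu|m|)$. This proves (\ref{rho}).
\end{proof}

\subsection{Weights of the humps}

Lemma~\ref{L2} says that each oscillation adds an almost Gaussian variable to the height and then multiplies it by $\varrho$. For $0\le\rho\le1$ and real $m_0$, consider therefore
\[
A_0=0,\qquad A_k=\rho A_{k-1}+m_0+g_k,
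\]
with independent standard normal $g_k$. Put
\[
p_k(\rho,m_0)=\P(A_1>0,\dots,A_{k-1}>0,\ A_k<0).
\]

\begin{theorem}\label{T1}
Assume {\rm(\ref{A})} and start from an admissible reset. Let $m\to m_0$ and $e^{-\kappa}\to\rho$, and fix $k\ge1$.

{\rm(a)} $\P(N=k)\to p_k=p_k(\rho,m_0)>0$. Conditionally on $N=k$,
\[
\frac\tau T-k-\frac12\Bigl(\sqrt{2r/L}-1\Bigr)\to0\quad\text{in probability},
\]
and with probability tending to one the next reset is admissible and has $2r=L+\log(1/\mu)+o(L)$.

{\rm(b)} For fixed $k_1,\dots,k_j$, the counts in successive intervals satisfy
\[
\P(N_1=k_1,\dots,N_j=k_j)\to p_{k_1}\cdots p_{k_j}.
\]

{\rm(c)} The weights $p_k$ decay exponentially in $k$ unless $(\rho,m_0)=(1,0)$. In that case
\begin{equation}\label{SA}
p_k=\frac1{2k-1}\binom{2k}k4^{-k}\sim\frac{k^{-3/2}}{2\sqrt\pi}.
\end{equation}
\end{theorem}

\begin{proof}
First, $\exp(-\frac83h\ell^3)\to\rho$. If $\rho=1$, this follows from $\kappa\asymp h\ell^3$. If $\rho<1$, then $L\ge c\mu^{-1/3}$, so $\log(\mu/s)\sim L$ and $\kappa\sim\frac83h\ell^3$.

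Let $Z_{j-1},\Delta_j,b_j,\varrho_j$ belong to the $j$th cycle. We show by induction that the sequence $Z_{j-1}+\Delta_j$, stopped at its first negative term, converges in finite-dimensional distributions to the stopped sequence $A_j$. The induction starts from (\ref{Z0}).

If $Z_{j-1}$ is bounded in probability, then with probability tending to one the entrance is regular and the cycle does not fail. By Lemma~\ref{L2}(ii), $\Delta_j$ is asymptotically independent of the past and distributed as $m_0+g_j$. The limit of $Z_{j-1}+\Delta_j$ has no atom at zero. So (\ref{b}) gives $b_j/\ell\to1$, and (\ref{rho}) gives $\varrho_j\to\rho$, both in probability. This completes the induction and proves $\P(N=k)\to p_k$.

By Lemma~\ref{L2}(i), the first cycle lasts $2(\sqrt r+\ell)/h+o(T)$ steps and each later one lasts $T+o(T)$. The initial fall and the spike take $o(T)$ steps. This gives the formula for $\tau$. At the next reset, Lemma~\ref{L1}(b) gives $2r=L+\log(1/\mu)+o(L)\le6L$. Since $\mu L\to0$, Lemma~\ref{L2}(iv) gives $e^{-2r}\le\nu\sqrt{\mu/L}$ with probability tending to one. This proves (a).

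Part (a) holds along every sequence of admissible resets, hence uniformly over them. So (b) follows from the Markov property.

Formula (\ref{SA}) is Sparre Andersen's law for the first negative value of a random walk with symmetric continuous steps~\cite[XII.7]{F}. If $\rho=1$ and $m_0\ne0$, then $p_k\le\min\{\P(A_k<0),\P(A_{k-1}\ge0)\}$, which decays exponentially.

Let $\rho<1$, and let $\Phi$ be the standard normal distribution function. For $u\ge0$ and $D>0$,
\[
\E\bigl[(A_k+D)\mathbf 1_{\{A_k>0\}}\mid A_{k-1}=u\bigr]\le\rho u+|m_0|+1+D\Phi(\rho u+m_0).
\]
Put $u_0=2(|m_0|+1)/(1-\rho)$. On $u\ge u_0$, the ratio of the right side to $u+D$ has supremum less than $1$ for every $D$. On $0\le u\le u_0$ the same is true if $D$ is large. Iteration shows that $\P(A_1>0,\dots,A_k>0)$ decays exponentially.
\end{proof}

Thus the histogram splits into arbitrarily many separated humps with spacing $T$. Every sequence satisfying (\ref{A}) has a subsequence to which the theorem applies. Every pair $(\rho,m_0)$ occurs, since $s$ can be chosen to fix $\rho$ and then $\sigma$ to fix $m_0$. So the list of limit weights is complete, and (\ref{SA}) is the slowest decay in it.

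The case $\rho=0$ gives the geometric weights $\Phi(m_0)^{k-1}\Phi(-m_0)$ of independent attempts. It requires extremely weak noise, $\log(1/s)\gg\mu^{-1/3}$. By contrast, the law (\ref{SA}) needs no fine tuning. If $s=\mu^\gamma$ with $1<\gamma<5/4$, it holds for every $\sigma\in[\sigma_{AH},\sigma_c]$, because there $m=O(\mu^{5/4-\gamma})$.

\section{Cut-off of the power law and irregular spiking}

Theorem~\ref{T1} concerns a fixed number of humps. To learn how far the power law extends at a given $\mu$, we let the number of oscillations grow. The weak contraction (\ref{rho}) then accumulates.

\begin{theorem}\label{T2}
Assume {\rm(\ref{A})} and start from an admissible reset. Let $n\to\infty$ with $\kappa n=O(1)$ and $m^2n\to0$. Then
\begin{equation}\label{tail}
\P(N>n)\sim\sqrt{\frac{2\kappa}{\pi\,(e^{2\kappa n}-1)}} .
\end{equation}
In particular, under these conditions $\P(N>n)\sim(\pi n)^{-1/2}$ if and only if $\kappa n\to0$.
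\end{theorem}

\begin{proof}
Passing to a subsequence, assume that $\kappa n$ converges. Note that $n\le1/h\le\nu^{-2}$. Put
\[
v_k=(\varrho_1\cdots\varrho_{k-1})^{-1},\qquad S_0=Z_0,\qquad S_k=v_k(Z_{k-1}+\Delta_k).
\]
Since $Z_k=\varrho_k(Z_{k-1}+\Delta_k)$, we have $S_k=S_{k-1}+v_k\Delta_k$, and $v_k$ is known when the $k$th cycle begins. We use these definitions until the first spike, failure or irregular entrance, and for at most $n$ cycles. After that we continue the walk with $v_k=1$ and fresh independent standard normal $\Delta_k$. Let $J$ be the first $k$ with $S_k<0$, and let $t_k=v_1^2+\dots+v_k^2$.

Over $n$ cycles, the last term in (\ref{rho}) contributes $O(n\ell\nu|m|)=o(\ell\omega)=o(1)$. Hence, before the continuation begins,
\begin{equation}\label{v}
\log v_k=\tfrac83h\sum_{j<k}b_j^3+o(1),\qquad 0<hb_j^3\le C\kappa .
\end{equation}
So $1/2\le v_k\le C$, and $v_k\to1$ for fixed $k$. By Lemma~\ref{L2}(ii), the conditional means of the $\Delta_k$ are $O(|m|+\nu L^2)=o(n^{-1/2})$. All the hypotheses of Lemma~\ref{L3} in the Appendix are therefore satisfied.

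The events $\{N>n\}$ and $\{J>n\}$ agree unless a failure or an irregular entrance intervenes. A failure has probability at most $n\nu^5=o(n^{-1/2})$. An irregular entrance requires $S_k\ge\frac12(h\omega)^{-1/2}$ for some $k\le\min(J,n)$. By Lemma~\ref{L3}(c), this has probability $O(\sqrt n\,h\omega)=o(n^{-1/2})$. It remains to estimate $\P(J>n)$.

Fix a small $z>0$. By Lemma~\ref{L3}(b,c) and Markov's inequality, outside an event of probability $C\sqrt{z/n}$, all but $\sqrt z\,n$ of the indices $k<\min(J,n)$ satisfy
\[
z\sqrt n\le S_k\le\sqrt n/z.
\]
Here and below $C$ does not depend on $z$. We include failures and irregular entrances in the exceptional event.

If $\lim\kappa n>0$, then $\log\sqrt n=\frac14\log(1/\mu)+o(L)$. For the indices just described, (\ref{b}) gives
\[
2b_k^2=L-\tfrac14\log(1/\mu)+o(L)\sim\log(\mu/s),
\qquad\text{so that}\qquad \tfrac83hb_k^3\sim\kappa .
\]
By (\ref{v}), outside the exceptional event,
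\[
|\log v_k-\kappa k|\le C\sqrt z\qquad\text{for all }k\le\min(J,n).
\]
If $\kappa n\to0$, this inequality follows from (\ref{v}) at once.

Let $t^*=(e^{2\kappa n}-1)/(2\kappa)\asymp n$. Outside the exceptional event, $J>n$ implies $t_J>e^{-C\sqrt z}t^*$, while $J\le n$ implies $t_J\le e^{C\sqrt z}t^*$. By Lemma~\ref{L3}(a), every limit point of $\sqrt{\pi t^*}\,\P(J>n)$ is $1+O(\sqrt z)$. Letting $z\to0$ proves (\ref{tail}).
\end{proof}

When $m\to0$, about half of the intervals contain no subthreshold oscillation. Independent attempts would then give $\E N\to2$ and a bounded coefficient of variation $\mathrm{CV}$, the ratio of the standard deviation to the mean. The long tail changes both conclusions. To avoid any assumption on moments, we allow the interval to be cut off at a recording time $t_{\rm rec}$.

\begin{corollary}
Assume {\rm(\ref{A})}, start from an admissible reset, and let $n_*=\min(\kappa^{-1},m^{-2})\to\infty$. Let $\tau'=\min(\tau,t_{\rm rec})$ with any $t_{\rm rec}\ge n_*T$; the value $t_{\rm rec}=\infty$ is allowed if $\E\tau<\infty$. Then
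\[
\liminf\, n_*^{-1/4}\,\mathrm{CV}(\tau')>0 .
\]
If in addition $m^2=o(\kappa)$, then $\E N\ge(1-o(1))\sqrt{\pi/(2\kappa)}$.
\end{corollary}

\begin{proof}
Each cycle lasts between $cT$ and $CT$ steps. So Theorem~\ref{T2} and the bounds on failures and irregular entrances in its proof give
\[
\P(\tau'>jT)\asymp j^{-1/2}\qquad\text{whenever }j\to\infty,\ j=o(n_*).
\]
Take any $n\to\infty$ with $n=o(n_*)$. Then $\sqrt j\,\P(\tau'>jT)$ is bounded on $0<j\le n$, so $\E\min(\tau',nT)\le C\sqrt n\,T$. The choice $j=\sqrt{nn_*}$ gives $\E\tau'\ge c(nn_*)^{1/4}T$, which is much larger. Hence
\[
\tfrac12\E\tau'\le\E\bigl[\tau'\mathbf 1_{\{\tau'>nT\}}\bigr]\le\bigl(\E\tau'^2\;\P(\tau'>nT)\bigr)^{1/2},
\]
and $1+\mathrm{CV}^2\ge c\sqrt n$. If $\mathrm{CV}^2=o(\sqrt{n_*})$ along a subsequence, we could choose $n$ there with $1+\mathrm{CV}^2\ll\sqrt n\ll\sqrt{n_*}$. This is a contradiction.

For the last claim, Fatou's lemma and (\ref{tail}) give
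\[
\liminf\sqrt\kappa\,\E N\ge\sqrt{\frac2\pi}\int_0^\infty\frac{du}{\sqrt{e^{2u}-1}}=\sqrt{\frac\pi2}.\qedhere
\]
\end{proof}

For $s=\mu^\gamma$ and $|\alpha-1|\le\sqrt\mu$, the corollary reads
\begin{align*}
\mathrm{CV}(\tau')&\ge c\,\mu^{-1/8}\bigl(\log(1/\mu)\bigr)^{-3/8}
&&\text{if }\sigma=\sigma_c,\ \gamma>1,\\
\mathrm{CV}(\tau')&\ge c\,\mu^{-(5-4\gamma)/8}
&&\text{if }\sigma_{AH}\le\sigma\le\sigma_c,\ 1<\gamma<5/4 .
\end{align*}

\section{Conclusion}

In the range (\ref{A}), the weights of the humps are governed by a drift $m$ and a damping $\kappa$. When both are small, the map remembers its distance from the canard over many oscillations. The weights then follow the law (\ref{SA}), which has no free parameter, and the intervals are far more irregular than those of a Poisson process. At the canard value the power law extends over a number of oscillations of order $1/\kappa$ and no further.

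The simulations in~\cite{SR} use $\alpha=0.99$, $\mu=0.02$ and $\sigma=-10^{-4}$, so that $\sigma_c=0$. Their two lower noise levels give $(m,\kappa)\approx(0.5,1.3)$ and $(0.05,0.5)$. This suggests that a smaller $\mu$ is needed to see a long power law, although our theorems give no error bounds at a fixed $\mu$. We have not proved upper bounds matching the corollary, which would require control of rare orbits far from the canard. Noise of order $\mu$ or larger, and fixed $\alpha\ne1$, are also not covered.

\section{Appendix: Survival of a perturbed random walk}

Tail estimates of the following type are known for walks with independent steps, see~\cite{DSW}, where they are also expressed through the accumulated variance and the mean overshoot. Our steps are dependent and slightly biased, so we give a proof. We use two classical facts.

First, a walk from $0$ with independent standard normal steps becomes negative almost surely, and its first negative value has mean $-1/\sqrt2$ (Spitzer's formula,~\cite[XVIII.5]{F}). Second, if the Laplace transforms of measures on $[0,\infty)$ converge at all positive arguments, then their distribution functions converge at the continuity points of the limit~\cite[XIII.1]{F}.

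\begin{lemma}\label{L3}
For each $n$, let $S_k=S_{k-1}+v_k\Delta_k$ be adapted to a filtration $(\mathcal F_k)$, where $v_k$ is $\mathcal F_{k-1}$-measurable and $1/2\le v_k\le C$. As $n\to\infty$, let $0\le S_0\le o(1)$, and let $v_k\to1$ in probability for each fixed $k$. Suppose that, uniformly in $k$ and in the sample point, the conditional law of $\Delta_k$ given $\mathcal F_{k-1}$ tends to the standard normal law, has mean $o(n^{-1/2})$, and has a bounded exponential moment of each fixed real order.

Put $J=\min\{k:S_k<0\}$ and $t_k=\sum_{j\le k}v_j^2$. Then for fixed $x,z>0$ and large $n$:

{\rm(a)} $\P(t_J>xn)\sim(\pi xn)^{-1/2}$;

{\rm(b)} $\E\,\#\{k<\min(J,n):S_k\le z\sqrt n\}\le Cz\sqrt n$, with $C$ independent of $z$;

{\rm(c)} $\P(\max_{k\le\min(J,n)}S_k\ge M)\le C\sqrt n/M^2$ for all $M\ge\sqrt n$.
\end{lemma}

\begin{proof}
Fix $u>0$ and put $\lambda=u/\sqrt n$ and $Q_k=e^{-\lambda^2t_k/2}$. Expressions with a factor $Q_J$ are taken to be zero when $J=\infty$. The hypotheses give, uniformly,
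\begin{equation}\label{mgf}
\E\bigl[e^{-\lambda v_k\Delta_k}\mid\mathcal F_{k-1}\bigr]=1+\tfrac12\lambda^2v_k^2+o(\lambda^2).
\end{equation}

We first bound the overshoot. Let $\chi(S)=e^{-S}$ for $S\ge0$ and $\chi(S)=1-S$ for $S<0$. This function is convex. So for $S\ge0$ we have $\chi(S+d)\ge\chi(S)(1-d)$ for all $d$, with a surplus of at least $\chi(S)/10$ when $d\ge1/2$. The event $v_{k+1}\Delta_{k+1}\ge1/2$ has conditional probability at least $c$. Hence, for $k<J$,
\[
\E[Q_{k+1}\chi(S_{k+1})\mid\mathcal F_k]\ge(1+c)\,Q_k\chi(S_k).
\]
Put $\Gamma=\E\sum_{k<J}Q_ke^{-S_k}$, which is finite, and $\Omega=\E[Q_Je^{|S_J|}]$. Summing the last inequality gives
\[
c\,\Gamma\le1+\E[Q_J(1+|S_J|)]\le1+2\sqrt\Omega.
\]
On the other hand, $\Omega\le\E\sum_{k<J}Q_ke^{-S_{k+1}}\le C\Gamma$. Therefore
\begin{equation}\label{over}
\E\bigl[Q_Je^{|S_J|}\bigr]\le C.
\end{equation}

(a) By (\ref{mgf}), for $k<J$ the next increment of $Q_ke^{-\lambda S_k}$ has conditional mean $o(\lambda^2)Q_k$. Also $\lambda^2\sum_{k<J}Q_k\le C(1-Q_J)$. Summation gives
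\[
\E[Q_Je^{\lambda|S_J|}]=1+o(\lambda)+o(1)\,\E(1-Q_J),
\]
that is,
\[
(1+o(1))\,\E(1-Q_J)=\E\bigl[Q_J(e^{\lambda|S_J|}-1)\bigr]+o(\lambda).
\]
The finite-dimensional distributions of $S$ tend to those of the standard normal walk. So $(J,S_J)$ converges in law, and $Q_J\to1$ in probability. By (\ref{over}), the variables $Q_J(e^{\lambda|S_J|}-1)/\lambda$ are bounded in $L^2$. By Spitzer's formula their means tend to $1/\sqrt2$.

With $p=u^2/2$ we have shown that $\sqrt n\,\E(1-e^{-pt_J/n})\to\sqrt p$. Equivalently, for every $p>0$,
\[
\int_0^\infty e^{-px}\sqrt n\,\P(t_J>xn)\,dx\to p^{-1/2}=\int_0^\infty\frac{e^{-px}}{\sqrt{\pi x}}\,dx .
\]
Hence the integrals of $\sqrt n\,\P(t_J>xn)$ over bounded intervals converge to those of $(\pi x)^{-1/2}$. The integrands are monotone in $x$, so they converge pointwise. This proves (a). Since $J\le4t_J$, it also gives $\E\min(J,n)\le C\sqrt n$.

(b) Take $\lambda=1/(z\sqrt n)$. The right side of (\ref{mgf}) is at least $1+\lambda^2/9$. Therefore
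\[
\frac{\lambda^2}9\,\E\sum_{k<\min(J,n)}e^{-\lambda S_k}
\le\E\bigl[(e^{\lambda|S_J|}-1)\mathbf 1_{\{J\le n\}}\bigr]+\lambda\E S_0\le C\lambda .
\]
The last step uses (\ref{over}) with $u=1$, for which $Q_J\ge c$ on $\{J\le n\}$. Each index counted in (b) contributes at least $e^{-1}$ to the sum.

(c) Up to time $\min(J,n)$, the walk differs by $o(\sqrt n)$ from a martingale that starts at zero and has variance at most $C\,\E\min(J,n)\le C\sqrt n$. Doob's maximal inequality completes the proof.
\end{proof}

\end{document}
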